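# Weighted-Degree Constrained Arborescences are Hard to Approximate below Ratio 3 under Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Key-words:** Directed network design; Weighted degree constraints; Arborescences; Hardness of approximation; Scheduling on unrelated machines.

**Abstract**

The *weighted degree* of a node in an edge-weighted directed graph is the total weight of the edges that leave it. We study spanning arborescences in which every node $v$ must have weighted degree at most $b(v)$. Nutov gave a polynomial time algorithm that exceeds these bounds by a factor of at most 5, and the Hamiltonian Path problem gives a lower bound of 2. We prove that, assuming the Gap Exponential Time Hypothesis (Gap-ETH), no polynomial time algorithm achieves a constant factor below 3, even with no costs and with $b\equiv 1$. Assuming only P $\ne$ NP, we rule out every constant factor below $5/2$.

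We also prove, non-constructively, that the natural LP-relaxation estimates the least possible maximum weighted degree within a factor of 3. Hence, under Gap-ETH, the threshold for approximating this value in polynomial time is exactly 3.

## 1 Introduction

### 1.1 Problem definition

All graphs are directed. For a graph or an edge set $H$, we write $\delta_H(v)$ for the edges of $H$ that leave a node $v$, and $\delta^{in}_H(S)$ for those that enter a node set $S$. An *arborescence* is always spanning and directed away from a given root $r$. Let $[q]=\{1,\dots,q\}$.

In the Directed Weighted Degree Constrained Network (DWDCN) problem of Nutov [17], the edges have costs $c_e$ and weights $w_e$. One seeks a cheapest subgraph $H$ with $|\delta_H^{in}(S)|\ge f(S)$ for all $S$, subject to the degree bounds $w(\delta_H(v))\le b(v)$. An $(\alpha,\rho b(v))$-approximation algorithm may lose a factor $\alpha$ in the cost and a factor $\rho$ in the degree bounds.

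We ask how small $\rho$ can be in the basic case of arborescences. Here $f(S)=1$ for $\emptyset\ne S\subseteq V\setminus\{r\}$ and $f(S)=0$ otherwise. Our lower bounds need neither costs nor distinct degree bounds.

> **Minimum Weighted Degree Arborescence (MWDA)**
> *Instance:* A graph $G=(V,E)$, a root $r\in V$, and edge-weights $w_e\ge 0$.
> *Objective:* Find an arborescence $T$ that minimizes $\max_{v\in V} w(\delta_T(v))$.

Let $\mathsf{opt}(G)$ be the optimal value. The problem *$\rho$-Gap MWDA* is to distinguish $\mathsf{opt}(G)\le 1$ from $\mathsf{opt}(G)>\rho$. Any $(\alpha,\rho b(v))$-approximation algorithm for DWDCN solves it, whatever $\alpha$ is: take $c\equiv0$ and $b\equiv1$.

Call a 3-CNF formula on $n$ variables *$\xi$-far* if every assignment violates at least $\xi n$ clauses. We use the deterministic version of the following hypothesis [9, 15].

**Gap-ETH.** *There are constants $\xi,\delta_0,D>0$ such that no algorithm with running time $O(2^{\delta_0 n})$ distinguishes satisfiable from $\xi$-far 3-CNF formulas on $n$ variables, where each variable occurs in at most $D$ clauses.*

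The hypothesis is often stated for formulas with $O(n)$ clauses. The linear size reduction of [18] then gives the bound on occurrences.

### 1.2 Our results

Our main result is the following.

**Theorem 1.1** *Assuming Gap-ETH, $\rho$-Gap MWDA has no polynomial time algorithm for any constant $\rho<3$. Hence, under Gap-ETH, DWDCN with a $0,1$-valued intersecting supermodular $f$ has no polynomial time $(\alpha,\rho b(v))$-approximation algorithm for any $\alpha$ and any constant $\rho<3$.*

A simpler use of the same method gives NP-hardness beyond 2.

**Theorem 1.2** *$\rho$-Gap MWDA is NP-hard for every constant $\rho<5/2$.*

The constant 3 for the gap problem in Theorem 1.1 cannot be increased.

**Theorem 1.3** *Let $x\in[0,1]^E$ satisfy $x(\delta_E^{in}(S))\ge1$ for all $\emptyset\ne S\subseteq V\setminus\{r\}$. Then there exists an arborescence $T$ in $G$ such that*
$$w(\delta_T(v))\ \le \sum_{e\in\delta_E(v)}w_ex_e+2\max_{e\in\delta_E(v)}w_e\qquad\text{for all } v\in V.$$
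*Consequently, a number $\tau$ with $\tau\le\mathsf{opt}(G)\le3\tau$ can be computed in polynomial time, and 3-Gap MWDA has a polynomial time algorithm.*

| | previous | this paper |
|---|---|---|
| lower bound, assuming P $\neq$ NP | 2 | $5/2$ |
| lower bound, assuming Gap-ETH | 2 | 3 |
| ratio for estimating $\mathsf{opt}(G)$ | 5 | 3 |

Table 1: Bounds for MWDA. A lower bound excludes every smaller constant ratio.

The proof of Theorem 1.3 is topological and ignores costs. It does not find $T$ in polynomial time. We also do not know whether $\rho$-Gap MWDA is NP-hard for $5/2\le\rho<3$.

### 1.3 Previous and related work

For intersecting supermodular $f$, Nutov [17] obtained the ratios $(2,7b(v))$ and $(3,6b(v))$, and the ratio $(2,5b(v))$ when $f$ is $0,1$-valued. The undirected problem was studied by Fukunaga and Nagamochi [11]. For unit weights, Bansal, Khandekar, and Nagarajan [5] find an arborescence with degrees at most $b(v)+2$, and Fukunaga, Nutov, and Ravi [12] give a $(2,2b(v)+1)$-approximation for intersecting supermodular $f$. We know of no earlier hardness result for MWDA beyond the factor 2 given by Hamiltonian Path.

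In an acyclic graph the nodes choose their parents independently, so MWDA is makespan minimization on unrelated machines. Lenstra, Shmoys, and Tardos [13] gave a 2-approximation for that problem and showed that ratios below $3/2$ are NP-hard. Recently Azar, Panigrahi, and Vardi [3] excluded every constant ratio below 2, under a hypothesis weaker than Gap-ETH. Applied directly, these lower bounds do not improve on Hamiltonian Path. We show that directed cycles can add a further unit to the load of *every* machine, provided that the scheduling instance is *robust* (Definition 2.1). Most of the work is to construct hard robust instances.

Section 4.1 builds on the central idea of [3]. That idea is to replace an assignment by its answers in a two-server private information retrieval scheme [8], and to let the terminals guess a bit of the second answer. Robustness requires us to have a constant number of options at each step. The number of steps is then linear in the size $n$ of the formula, and we need a gap of $2^{\Omega(n)}$, whereas the gap in [3] is $2^{\Omega(\sqrt n)}$. We get it by applying the retrieval scheme to blocks of constant size.

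The big and small jobs in Section 4.2 follow the reductions from Max-Min Degree Arborescence to scheduling [6, 4], arranged so that spare machines do no harm. Section 5 uses the reduction of [13]. In Section 3, label cover is used as by Feige [10], and a similar use of backward edges to encode paths by arborescences appears in [14]. Section 6 combines the sorting idea of Shmoys and Tardos [21], a theorem of Aharoni and Berger [1], and an induction in the style of Meshulam [16].

## 2 Proof of Theorems 1.1 and 1.2

A *scheduling instance* $I$ consists of machines and jobs. Each job has a set of machines that can process it, and a size on each of them. A *schedule* assigns every job to one such machine, and the *load* of a machine is the total size of its jobs. The *makespan* of a schedule is its maximum load, and $\mathsf{opt}(I)$ is the minimum makespan. In a *$q$-colored* instance, every machine has a color in $[q]$.

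**Definition 2.1** *A $q$-colored instance is* robust *if for every $c\in[q]$ it has a schedule of makespan at most 1 that uses no machine of color $c$.*

We prove three statements. In the second, $\xi$ and $D$ are the constants of Gap-ETH.

**Theorem 2.1** *Fix $q\ge2$. From a 3-CNF formula $\varphi$ and a $q$-colored instance $I$ one can construct an MWDA instance $G$ in time $|\varphi|^{O_q(1)}|I|^{O(1)}$, such that:*

*(i) if $\varphi$ is satisfiable and $I$ is robust, then $\mathsf{opt}(G)\le1$;*

*(ii) if $\varphi$ is unsatisfiable, then $\mathsf{opt}(G)\ge1+\mathsf{opt}(I)$.*

**Theorem 2.2** *For all $\varepsilon,\delta\in(0,1)$ there is a constant $q$ for which the following holds. Let $\varphi$ be a 3-CNF formula on $n$ variables, each occurring in at most $D$ clauses, with $n$ large enough. In time $2^{O(\delta n)}$ one can construct a $q$-colored instance $I$ that is robust if $\varphi$ is satisfiable, and has $\mathsf{opt}(I)>2-\varepsilon$ if $\varphi$ is $\xi$-far. The constant in the $O(\cdot)$ is absolute.*

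**Theorem 2.3** *There is a constant $q$ such that from any 3-CNF formula $\varphi$ one can construct in polynomial time a $q$-colored instance $I$ that is robust if $\varphi$ is satisfiable, and has $\mathsf{opt}(I)\ge3/2$ otherwise.*

Theorems 2.1 and 2.3 give Theorem 1.2.

For Theorem 1.1, suppose that $(3-\varepsilon)$-Gap MWDA has an algorithm whose running time is a polynomial of degree $k$. Apply Theorem 2.2 and then Theorem 2.1 to the same formula, and run this algorithm. This distinguishes satisfiable from $\xi$-far formulas in time $2^{O(k\delta n)}\cdot n^{O_{q,k}(1)}$. For small enough $\delta$, this contradicts Gap-ETH.

We always obtain robustness in the following way. Partition the machines of an instance into *groups* of at most $q-1$ machines. Add to each group one *spare* machine. The spare can process every job that some machine of the group can process, at the smallest size that the job has in the group. Give the machines of each group, including its spare, distinct colors from $[q]$.

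**Fact 2.4** *If the original instance has a schedule of makespan at most 1, then the instance with the spares is robust.*

**Proof:** Move the jobs of every original machine of color $c$ to the spare of its group. $\square$

The difficulty is to keep the makespan large in the other case, although the spares are available.

## 3 Adding one unit to every machine (Proof of Theorem 2.1)

We use the hardness of label cover [2, 20], in the regular form of [10]. For every constant $\gamma>0$ there are finite sets $A,A'$ and a polynomial time reduction with the following properties. It maps $\varphi$ to a bipartite graph with sides $X,Y$, in which all nodes of $Y$ have the same degree, and to maps $\pi_e:A\to A'$ on the edges. A labeling $\sigma$ satisfies an edge $e=xy$ if $\pi_e(\sigma(x))=\sigma(y)$. If $\varphi$ is satisfiable, then some labeling satisfies all the edges. Otherwise, no labeling satisfies more than a $\gamma$ fraction of them.

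Take $\gamma=1/q^2$. Choose $y\in Y$, edges $e_1=x_1y,\dots,e_q=x_qy$ (repetitions are allowed), and labels $a_1,\dots,a_q\in A$ such that the values $\pi_{e_c}(a_c)$ are pairwise distinct. Each such choice gives a *test* $C=((x_1,a_1),\dots,(x_q,a_q))$. There are polynomially many tests. A map $\sigma:X\to A$ *matches* entry $c$ of $C$ if $\sigma(x_c)=a_c$.

**Lemma 3.1** *If $\varphi$ is satisfiable, then some $\sigma$ matches at most one entry of every test. Otherwise, every $\sigma$ matches all the entries of some test.*

**Proof:** If $\sigma$ satisfies all the edges, then every matched entry has $\pi_{e_c}(a_c)=\sigma(y)$. So at most one entry is matched.

Let $\varphi$ be unsatisfiable and let $\sigma:X\to A$. Call $\pi_e(\sigma(x))$ the projection of the edge $e=xy$. Two independent random edges at a random $y$ have equal projections with probability at most $\gamma$. Indeed, this probability is the expected fraction of satisfied edges when every $y$ is labeled by the projection of a random incident edge. Since $\binom q2\gamma<1$, some $y$ has $q$ edges with distinct projections. They give the required test. $\square$

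The graph $G$ contains a copy of $I$ for every test. Besides the root $r$, it is built as follows.

1. For every test $C$ there is a *machine node* $(C,\mu)$ for each machine $\mu$, and a *job node* $(C,J)$ for each job $J$. If $\mu$ can process $J$, there is an edge from $(C,\mu)$ to $(C,J)$ whose weight is the size of $J$ on $\mu$.
2. For every $x\in X$ there is a node $t_x$, and for every $a\in A$ there is a path $Q_{x,a}$ from $r$ to $t_x$. If $\mu$ has color $c$ and entry $c$ of $C$ is $(x,a)$, then $(C,\mu)$ is an internal node of $Q_{x,a}$. These are its only internal nodes, and their order is arbitrary. The first edge of the path has weight 0 and the others have weight 1.
3. There is an edge of weight 0 from $t_x$ to every internal node of every path $Q_{x,a}$, $a\in A$.

For (i), take $\sigma$ from Lemma 3.1 and choose the paths $Q_{x,\sigma(x)}$. Attach all other machine nodes by the edges of item 3. In each copy of $I$, the machine nodes on chosen paths all have the same color. Attach the job nodes of this copy according to a schedule of makespan at most 1 that avoids this color. The result is an arborescence with all weighted degrees at most 1.

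For (ii), let $T$ be any arborescence. Its path from $r$ to $t_x$ uses no edge that leaves $t_x$. The only other edge entering an internal node of $Q_{x,a}$ is the edge of $Q_{x,a}$. Hence this path is $Q_{x,\sigma(x)}$ for some label $\sigma(x)$.

By Lemma 3.1, $\sigma$ matches all the entries of some test $C$. So every machine node $(C,\mu)$ is the tail in $T$ of a path edge of weight 1. The parents of the job nodes $(C,J)$ define a schedule of $I$, in which some machine has load at least $\mathsf{opt}(I)$. Its node has weighted degree at least $1+\mathsf{opt}(I)$. This proves Theorem 2.1.

## 4 Robust instances with gap $2-\varepsilon$ (Proof of Theorem 2.2)

We pass through a game in which a player tries to reach many different terminals.

**Definition 4.1** *A* game *with $h$ rounds consists of disjoint node sets $V_0=\{s_0\},V_1,\dots,V_h$, alphabets $\Sigma_1,\dots,\Sigma_h$, and maps $V_{i-1}\times\Sigma_i\to V_i$, written $(s,\sigma)\mapsto s\cdot\sigma$. Each round belongs either to* Nature *or to the* Player*. The set $V_h$ consists of* terminals *and a rejecting node $\bot$.*

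A *strategy* specifies the symbol of each round of the Player as a function of the preceding symbols. Given a strategy, a *partial play* is a sequence $\sigma_1,\dots,\sigma_i$ that is consistent with it. It ends at the node $s_0\cdot\sigma_1\cdots\sigma_i$, and it is a *play* if $i=h$.

Let $K_i=|\Sigma_i|$ for a round of Nature, and $K_i=1$ for a round of the Player. Every strategy has $N=\prod_iK_i$ plays. Its *value* is the number of distinct terminals at which its plays end, divided by $N$. A strategy is *perfect* if no play ends at $\bot$ and distinct partial plays end at distinct nodes.

**Lemma 4.1** *For every $\delta\in(0,1)$ and every integer $p\ge2$ there is a constant $\Delta$ for which the following holds. From $\varphi$ as in Theorem 2.2 one can construct, in time $2^{O(\delta n)}$, a game with $|\Sigma_i|\le\Delta$ and $|V_i|\le2^{\delta n}$ for all $i$, and with $p^{h+1}\le2^{\delta n}$, such that:*

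*(i) if $\varphi$ is satisfiable, then there is a perfect strategy;*

*(ii) if $\varphi$ is $\xi$-far, then every strategy has value less than $p^{-(h+1)}$.*

### 4.1 From formulas to games

Here we prove Lemma 4.1. For a power of two $a\ge2$, set
$$d=\lceil3/\delta\rceil,\qquad \lambda=\frac{\xi}{6Da^8},\qquad \ell=d\,\lceil\log_2(2e/\lambda)\rceil .$$
As $\ell$ grows only logarithmically in $a$, we can fix a large $a$ with $6\ell/a\le\delta/3$. None of these numbers depends on $n$.

Partition the variables greedily into $2D+1$ classes, so that no two variables of a clause are in the same class. Cut every class into *blocks* of $a^2$ variables, padding with dummy variables. Add dummy blocks so that the number $t$ of blocks is divisible by $d$. Then $t=n/a^2+O(1)\le n$.

Arrange each block $u$ as an $a\times a$ array. An assignment to it is then a matrix $X_u\in\mathbb F_2^{a\times a}$. Divide the blocks into $d$ *stages* of $t/d$ blocks each.

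> **The game**
> 1. For each stage in turn:
>    (a) the Player announces a matrix $X_u$ for every block $u$ of the stage;
>    (b) Nature then announces $y_{u,1},\dots,y_{u,\ell}\in\mathbb F_2^a$ for every block $u$ of the stage.
> 2. For every block $u$, Nature announces a cell $(i_u,j_u)\in[a]^2$ and bits $c_{u,1},\dots,c_{u,\ell}$. The variable in this cell is *selected*.
> 3. For every block $u$, the Player announces a bit $z_u$, the *claimed value* of its selected variable.

The play ends at $\bot$ if some clause has all its variables selected and is violated by their claimed values. Otherwise it ends at a terminal, which consists of one *record* for each block. Omitting the index $u$, the record of a block is $(i,j,(y_k^*,\beta_k)_{k\in[\ell]})$, where
$$(y^*_k,\beta_k)=\begin{cases}\big(y_k,\ (Xy_k)_i+1\big)&\text{if } c_k=0,\\ \big(y_k+\mathbf e_j,\ (Xy_k)_i+z\big)&\text{if } c_k=1.\end{cases}$$
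Here $\mathbf e_j$ is the $j$th unit vector, and arithmetic is over $\mathbb F_2$. Therefore
$$\beta_k+(Xy_k^*)_i=\begin{cases}1&\text{if }c_k=0,\\ z+X_{ij}&\text{if }c_k=1.\end{cases}\tag{1}$$
The number of plays is $N=(a^22^{(a+1)\ell})^t$.

**Rounds.** The game consists of $2d+2$ announcements, whose total length is at most $2n$ bits for large $n$. Fix an integer $L$ with $(3\log_2p)/L<\min\{\delta,\lambda/4\}$. Cut every announcement into as few rounds of at most $L$ bits as possible, and let $\Delta=2^L$. For large $n$ we have $h+1\le3n/L$, so
$$p^{h+1}\le2^{\delta n}\qquad\text{and}\qquad p^{h+1}<2^{\lambda n/4}.\tag{2}$$

**Nodes.** A node of $V_i$, $i<h$, is a bit string that stores:

- all the bits announced so far by Nature;
- the products $X_uy_{u,k}$ for the blocks of the completed stages;
- the bits announced so far by the Player in the current stage, or in Step 3.

Thus the matrices of a stage are forgotten when the stage is completed. The stored data determine all the transitions, including the last one. A node or a terminal is described by at most $ta^2/d+6ta\ell\le 2\delta n/3+O(1)$ bits. This gives the bounds on $|V_i|$ and on the construction time.

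**Claim 4.2** *If $\varphi$ is satisfiable, then there is a perfect strategy.*

**Proof:** The Player announces a fixed satisfying assignment and claims the true values, so no play ends at $\bot$. Before the last round, the node stores all the bits of Nature, and hence determines the partial play.

A terminal determines the play as well. Since $z=X_{ij}$, the right side of (1) equals $1+c_k$. As $X$ is fixed, the record determines $c_k$, and then also $y_k$. $\square$

Now let $\varphi$ be $\xi$-far, and fix any strategy. A block $u$ is a *lie* in a play if $z_u$ differs from the entry $(i_u,j_u)$ of the matrix $X_u$ announced in that play. We show that few plays reach a terminal with few lies, and that the plays with many lies reach few terminals.

**Claim 4.3** *At most $e^{-\lambda n/4}N$ plays end at a terminal and have fewer than $\lambda n$ lies.*

**Proof:** Let Nature play uniformly at random, and condition on Step 1. This fixes an assignment, which violates at least $\xi n$ clauses. A clause shares a block with at most $3Da^2$ clauses, itself included. So we can pick at least $\xi n/(3Da^2)$ violated clauses, no two of which share a block.

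The variables of a clause lie in distinct blocks. Hence each picked clause has all its variables selected with probability at least $a^{-6}$, and these events are independent. The expected number of events that occur is at least $2\lambda n$. By the Chernoff bound, fewer than $\lambda n$ occur with probability at most $e^{-\lambda n/4}$.

If the play ends at a terminal, then each picked clause whose variables are all selected has a lie among its blocks. These lies are distinct. $\square$

**Claim 4.4** *Let $\Lambda$ be a set of blocks. The plays whose set of lies is exactly $\Lambda$ end at no more than $2^{-\ell|\Lambda|/d}N$ distinct terminals.*

**Proof:** Choose a stage that contains at least $|\Lambda|/d$ blocks of $\Lambda$, and let $\Lambda'$ be the set of blocks of $\Lambda$ in it. Call the blocks of the preceding stages *early*. Fix the vectors $y_{u,k}$ of the early blocks; there are $2^{a\ell}$ choices per early block. The strategy now determines the matrices of the early blocks and of the chosen stage. We count the possible records of each block.

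- For an early block, $z$ is determined by $X$, the cell, and $\Lambda$. So the record is determined by the cell and the bits $c_k$. This leaves at most $a^22^{\ell}$ records.
- For a block in $\Lambda'$, both cases of (1) give $\beta_k=(Xy^*_k)_i+1$. This leaves at most $a^22^{a\ell}$ records.
- Any other block has at most $a^22^{(a+1)\ell}$ records.

Including the choices of the fixed vectors, each block outside $\Lambda'$ contributes a factor $a^22^{(a+1)\ell}$. Each block in $\Lambda'$ contributes $2^{-\ell}$ times as much. The product is $2^{-\ell|\Lambda'|}N$. $\square$

For $\nu\ge\lambda n$ we have $\binom t\nu\le(et/\nu)^\nu\le(e/\lambda)^\nu$. Also, $2^{-\ell/d}\le\lambda/(2e)$. By the last two claims, the value of the strategy is at most
$$e^{-\lambda n/4}+\sum_{\nu\ge\lambda n}\binom t\nu2^{-\ell\nu/d}\ \le\ e^{-\lambda n/4}+2^{1-\lambda n}\ \le\ 2^{-\lambda n/4}$$
for large $n$. Together with (2), this proves Lemma 4.1.

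### 4.2 From games to robust instances

Let $p=\lceil36/\varepsilon^2\rceil$, and take the game of Lemma 4.1. A *position* of level $i\in\{0,\dots,h\}$ is a pair $\pi=(s,\theta)$ with $s\in V_i\setminus\{\bot\}$ and $\theta\in[p]^i$. The entries of $\theta$ are called *tags*. There are three kinds of *moves*.

- The *start move* $m_0$ leads to the unique position of level 0.
- Let $\pi=(s,\theta)$ have level $i<h$. For every $\sigma\in\Sigma_{i+1}$ with $s\cdot\sigma\ne\bot$ and every tag $j\in[p]$, there is an *ordinary move* $(\pi,\sigma,j)$ from $\pi$. It leads to the position $(s\cdot\sigma,\theta j)$.
- From every position $\pi$ of level $h$ there are $p$ *final moves* $(\pi,j)$, $j\in[p]$. They lead nowhere.

The moves from $\pi$ are divided into *bundles*, some of which may be empty. If the next round belongs to the Player, there is one bundle for each tag $j$, containing all the moves with that tag. If it belongs to Nature, there is one bundle for each pair $(\sigma,j)$. Every final move is a bundle by itself. Thus a position of level $i$ has $pK_{i+1}$ bundles, where $K_{h+1}=1$.

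> **The instance $I$**
> - Every move $m\ne m_0$ has a machine $R_m$. Every ordinary move $m$ also has a machine $P_m$.
> - Every ordinary move $m$ has a *big job*, of size 1 on $R_m$ and on $P_m$.
> - Let $m$ lead to a position with $k$ bundles. Then $m$ has one *small job* for each of these bundles. This job has size 1 on $R_{m'}$ for every $m'$ in the bundle. If $m\neq m_0$, it can also be processed on $P_m$, with size $1/k$.
> - For each position $\pi$, the machines $R_m$ of the moves from $\pi$ form one group, and the machines $P_m$ of these moves form another. Each non-empty group gets a spare, as in Section 2. These are the *spares of $\pi$*.

Every group has at most $p\Delta$ machines, so we can take $q=p\Delta+1$. There are at most $(h+1)2^{2\delta n}$ positions, and each accounts for a constant number of machines and jobs. Hence $I$ is constructed in time $2^{O(\delta n)}$.

**Claim 4.5** *If the game has a perfect strategy, then $I$ is robust.*

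**Proof:** Call a position $(s,\theta)$ *active* if some partial play ends at $s$; this partial play is unique. Let $m_0$ be active. At an active position, declare one move of each bundle active: the move whose symbol the strategy prescribes if the next round belongs to the Player, and the only move of the bundle otherwise. Since the strategy is perfect, these moves exist, and exactly one active move leads to each active position.

For an active ordinary move $m$, put its big job on $P_m$. Put each small job of an active move on $R_{m'}$, where $m'$ is the active move in the bundle of that job. For an inactive ordinary move $m$, put its big job on $R_m$ and all its small jobs on $P_m$. Every load is at most 1 and no spare is used, so Fact 2.4 applies. $\square$

**Claim 4.6** *If $\mathsf{opt}(I)\le2-\varepsilon$, then some strategy has value at least $(\varepsilon/4)^{h+1}$.*

**Proof:** Fix a schedule of makespan at most $2-\varepsilon$. All sizes on the machines $R_m$ and on their spares equal 1, so each of these machines holds at most one job.

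Call an ordinary move $m$ from a position $\pi$ *excused* if the jobs of $m$ put a total load of more than $\varepsilon/2$ on the spares of $\pi$. These spares have total load less than 4. So fewer than $8/\varepsilon$ moves from any one position are excused. Call a move $m$ *forced* if $m=m_0$, or if $m$ is not excused and $R_m$ holds a small job. A forced move $m'$ is a *child* of $m$ if $R_{m'}$ holds a small job of $m$.

Let $m$ be a forced move that leads to a position $\pi'$ with $k\ge p$ bundles. We show that $m$ has at least $\varepsilon k/4$ children.

First, at least $\varepsilon k/2$ small jobs of $m$ are on the machines $R_{m'}$ of moves $m'$ from $\pi'$, or on their spare. For $m=m_0$ all of them are. For $m\ne m_0$, the big job of $m$ is neither on $R_m$ nor on a spare, so it is on $P_m$. Hence at most $(1-\varepsilon)k$ small jobs of $m$ are on $P_m$. As $m$ is not excused, at most $\varepsilon k/2$ of them are on the spare of the group of $P_m$.

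Of these $\varepsilon k/2$ or more jobs, at most one is on the spare, and fewer than $8/\varepsilon$ are on machines of excused moves. Since $1+8/\varepsilon\le9/\varepsilon\le\varepsilon p/4\le\varepsilon k/4$, the move $m$ has at least $\varepsilon k/4$ children. They lie in distinct bundles, because $m$ has one small job per bundle.

Every move is a child of at most one move. So the descendants of $m_0$ form a tree, which contains at least $(\varepsilon p/4)^{h+1}N$ final moves. A final move has the form $((s,\theta),j)$, and there are $p^{h+1}$ pairs $(\theta,j)$. Thus some pair is shared by at least $(\varepsilon/4)^{h+1}N$ final moves of the tree. Their terminals $s$ are distinct.

Keep only the paths of the tree that lead to these final moves. All kept moves from positions of the same level have the same tag. Therefore a sequence of symbols determines at most one kept move. Moreover, a kept move followed by a round of the Player has just one kept child, since its kept children lie in a single bundle. Hence the symbol sequences of the kept paths are plays of one strategy, and this strategy has the stated value. $\square$

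Since $\varepsilon/4\ge1/p$, Lemma 4.1 and Claims 4.5 and 4.6 prove Theorem 2.2. This also completes the proof of Theorem 1.1.

## 5 Robust instances with gap $3/2$ (Proof of Theorem 2.3)

Petrank [19] proved that there are constants $\zeta>0$ and $D'$, and a polynomial time reduction with the following properties. It maps $\varphi$ to a set of triples in $A_1\times A_2\times A_3$, where $|A_1|=|A_2|=|A_3|=n$ and every element is in at most $D'$ triples. If $\varphi$ is satisfiable, there are $n$ disjoint triples. Otherwise, there are at most $(1-\zeta)n$ disjoint triples. By taking disjoint copies, we may assume that $n$ is large.

As in [13], create a machine for every triple. Each element of $A_2\cup A_3$ gives one *short* job, of size $1/2$. An element of $A_1$ that lies in $k\ge1$ triples gives $k-1$ *long* jobs, of size 1. A job can be processed by the triples that contain its element.

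Partition the machines into at most $\lceil D'n/(q-1)\rceil$ groups of size at most $q-1$, and add the spares. For a large enough constant $q$, there are fewer than $\zeta n/4$ spares.

If there are $n$ disjoint triples, put the short jobs on them, and put one long job on every other triple. By Fact 2.4, the instance is robust.

Conversely, consider a schedule of makespan less than $3/2$. Each machine holds either a single long job or at most two short jobs. So the spares hold $s<\zeta n/2$ jobs in total.

Call a triple *open* if it holds no long job. If an element of $A_1$ lies in some triple and has $j$ of its long jobs on spares, then it lies in exactly $j+1$ open triples. Keep one of them and discard the others. Each discarded triple holds at most two short jobs. So the kept triples, of which there are at most $n$, hold at least $2n-2s$ short jobs.

Hence at least $n-2s>(1-\zeta)n$ kept triples hold two short jobs each. These triples are disjoint, so $\varphi$ is satisfiable. This proves Theorem 2.3, and with it Theorem 1.2.

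## 6 An upper bound of 3 (Proof of Theorem 1.3)

For a simplicial complex $\mathcal C$, let $\eta(\mathcal C)$ be the largest $k$ such that $\mathcal C$ is $(k-2)$-connected. Thus $\eta(\{\emptyset\})=0$, and $\eta(\mathcal C)=\infty$ if $\mathcal C$ is a cone. For a vertex $e$ of $\mathcal C$, its deletion and its link satisfy the standard inequality (see [7, 16])
$$\eta(\mathcal C)\ge\min\{\eta(\mathcal C-e),\ \eta(\mathrm{lk}_{\mathcal C}\,e)+1\}.\tag{3}$$

**Theorem 6.1 (Aharoni and Berger [1])** *Let $\mathcal M$ be a matroid and $\mathcal C$ a simplicial complex on a set $E$. Suppose that*
$$\eta(\mathcal C|_F)\ge \mathrm{rk}_{\mathcal M}(E)-\mathrm{rk}_{\mathcal M}(E\setminus F)$$
*whenever $E\setminus F$ is a flat of $\mathcal M$. Then some base of $\mathcal M$ belongs to $\mathcal C$.*

We use this theorem to choose the edges to be *deleted*. Call a graph *rooted* if every node is reachable from $r$. For a rooted graph $G$ and a set $F$ of its edges, let
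$$\mathcal C(G,F)=\{Z\subseteq F: G-Z\text{ is rooted}\}.$$
A *source* of $G-F$ is a strong component of $G-F$ that does not contain $r$ and is entered by no edge of $G-F$. Let $g(G,F)$ be the number of sources. It equals the least number of nodes that, together with $r$, reach all nodes in $G-F$. Let $u(G,F)$ be the number of nodes that are tails of edges in $F$ and are not reachable from $r$ in $G-F$.

**Lemma 6.2** *If $G$ is rooted, then $\eta(\mathcal C(G,F))\ge|F|-g(G,F)-u(G,F)$.*

**Proof:** Write $\mathcal C=\mathcal C(G,F)$, and let $\Phi$ be the right side. We use induction on $|F|$. Let $U$ be the set of nodes reachable from $r$ in $G-F$. If $U=V$, then $\mathcal C$ consists of all subsets of $F$, and the bound holds. Otherwise some $e\in F$ leaves $U$. Let $U'$ be the set of nodes reachable from $r$ in $G-(F\setminus\{e\})$.

Suppose first that $U'\setminus U$ meets a source of $G-F$ or contains the tail of an edge of $F$. Replacing $F$ by $F\setminus\{e\}$ increases neither $g$ nor $u$, and it decreases one of them. So $\mathcal C-e=\mathcal C(G,F\setminus\{e\})$ has $\eta\ge\Phi$, by induction. If $\{e\}\notin\mathcal C$, then $\mathcal C=\mathcal C-e$ and we are done. Otherwise the link of $e$ is $\mathcal C(G-e,F\setminus\{e\})$. It has $\eta\ge\Phi-1$ by induction, since the graph $G-F$ is unchanged. Now apply (3).

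In the remaining case we show that $\mathcal C$ is a cone with apex $e$. Let $Z\in\mathcal C$, and let $v$ be a node of a source of $G-F$. Then $v\notin U'$. Take a path from $r$ to $v$ in $G-Z$, and consider its last edge that leaves $U'$. This edge is in $F\setminus\{e\}$, so its tail is in $U$. The rest of the path stays outside $U'$ and so avoids $e$. Hence $v$ is reachable from $r$ in $G-Z-e$.

Every node is reachable in $G-F$ from $r$ or from a source. Therefore $Z\cup\{e\}\in\mathcal C$. $\square$

Let $x$ be as in Theorem 1.3; in particular, $G$ is rooted. For a node $v$, list $\delta_E(v)=\{e_1,e_2,\dots\}$ by non-increasing weight. Let $s_j=x_{e_1}+\dots+x_{e_j}$, with $s_0=0$. Call $H\subseteq E$ *independent* if for every node $v$,
$$|H\cap\{e_1,\dots,e_j\}|\le\lceil s_j\rceil+1\qquad\text{for all } j.\tag{4}$$
These constraints are on a laminar family, so they define a matroid $\mathcal N$. It is the direct sum of its restrictions to the sets $\delta_E(v)$.

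**Claim 6.3** *If $F$ is a union of circuits of $\mathcal N$, then $\mathrm{rk}_{\mathcal N}(F)\ge g(G,F)+u(G,F)$.*

**Proof:** Suppose that $F_v=F\cap\delta_E(v)$ is non-empty, and let $H$ be a maximal independent subset of it. Since $F_v$ contains a circuit, (4) is tight for $H$ at some index. Let $j$ be the largest such index. By maximality, $H$ contains every edge $e_i\in F_v$ with $i>j$. As $x\le1$, this gives $|H|\ge x(F_v)+1$.

Summing over $v$, we get $\mathrm{rk}_{\mathcal N}(F)\ge x(F)+u(G,F)$. The sources of $G-F$ are disjoint and are entered only by edges of $F$. Thus $x(F)\ge g(G,F)$. $\square$

Apply Theorem 6.1 to $\mathcal C=\mathcal C(G,E)$ and to the dual $\mathcal M$ of $\mathcal N$. Note that $\mathcal C|_F=\mathcal C(G,F)$. The set $E\setminus F$ is a flat of $\mathcal M$ exactly when $F$ is a union of circuits of $\mathcal N$. Also,
$$\mathrm{rk}_{\mathcal M}(E)-\mathrm{rk}_{\mathcal M}(E\setminus F)=|F|-\mathrm{rk}_{\mathcal N}(F).$$
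So Lemma 6.2 and Claim 6.3 give the hypothesis of the theorem. We obtain a base $Z$ of $\mathcal M$ such that $G-Z$ is rooted. Any arborescence $T$ of $G-Z$ is independent in $\mathcal N$.

To bound the weighted degree of $v$ in $T$, let $\omega(s)=w_{e_j}$ for $s\in(s_{j-1},s_j]$. This function is non-increasing, and its integral is $\sum_{e\in\delta_E(v)}w_ex_e$. Let $e_j$ be the $i$th edge of $\delta_T(v)$ in our order, where $i\ge3$. By (4) we have $s_j>i-2$, so
$$w_{e_j}\le\int_{i-3}^{i-2}\omega(s)\,ds.$$
Hence the edges of $\delta_T(v)$ after the first two have total weight at most $\sum_{e\in\delta_E(v)}w_ex_e$. This proves the first statement of Theorem 1.3.

For the second statement, consider each edge weight $W$ in turn, and delete the edges heavier than $W$. By linear programming, find the least $\tau\ge W$ for which some $x$ as in the theorem has $\sum_{e\in\delta_E(v)}w_ex_e\le\tau$ for all $v$. Output the smallest $\tau$ found. An optimal arborescence shows that $\tau\le\mathsf{opt}(G)$, and the first statement gives $\mathsf{opt}(G)\le\tau+2W\le3\tau$. This completes the proof of Theorem 1.3.
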